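\documentclass{article}
\usepackage{fullpage,times,natbib,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\pd}{\mathcal{PD}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Simple Auctions, with Simpler Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Morgenstern and Roughgarden's \emph{Learning Simple Auctions}, which bounds the pseudo-dimension of a class that is $(a,b)$-factorable over a label set $Q$. The proof is a single induction on the length of a word, and it invokes no result from learning theory or discrete geometry. It gives the bound $6(a\log_2(2|Q|)+b)$, which implies the original bound and is optimal up to a constant factor. For the applications to auctions we give a second short argument, based on the fact that total sales determine individual purchases. It shows that nonanonymous item pricings for $n$ general buyers and $k$ items have pseudo-dimension $O(nk\log k)$. We prove a matching lower bound, which answers a question from the same paper.
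\end{abstract}

\section{Introduction}\label{sec:intro}

A seller who does not know the distribution of her buyers' values can choose an auction by testing candidates on past data. Whether the winning candidate also does well on new buyers depends on how rich the class of candidates is. A standard measure of richness is the pseudo-dimension of the class, with each auction viewed as a function from valuations to revenue.

Item pricings are a concrete example. Together with grand bundle pricings, they earn a constant fraction of the optimal revenue from an additive buyer with independent values \citep{BILW}. Their revenue is discontinuous in the prices, since a small change in one price can move a buyer to a very different bundle. Once the purchased bundles are fixed, however, revenue is linear.

\citet{MR} made this observation into a general method. They call a class \emph{$(a,b)$-factorable over $Q$} if each function first picks a label in $Q$, such as an allocation, by maximizing an $a$-dimensional linear score, and if the functions that agree on the labels of a sample have pseudo-dimension at most $b$. Their main theorem (Theorem~3.3 there\footnote{All references to that paper are to the arXiv version of April 2016.}) states that such a class $\F$ satisfies
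\begin{equation}\label{eq:MR}
\pd(\F)=O\bigl(\max\{(a+b)\ln(a+b),\ a\ln|Q|\}\bigr).
\end{equation}

\paragraph{Our Main Results}
The proofs of bounds like \eqref{eq:MR} that we know have three stages. One counting theorem bounds the number of labelings of a sample of size $m$. A second bounds the number of revenue patterns for each labeling. Finally, an inequality involving both $m$ and $\log m$ is solved for $m$. We ask:
\begin{quote}
Can the bound be proved directly from the definition, without these stages?
\end{quote}
Section~\ref{sec:main} shows that it can. We write the labels and the revenue pattern as one word and delete letters from its end. The induction hypothesis is exponential in the length of the word, so the bound on $m$ follows on taking logarithms. The only geometry needed is that a linear function which changes sign on a segment vanishes somewhere on it.

Section~\ref{sec:auctions} treats the auction classes for which the theorem was designed. Bundles are $0/1$ vectors, and this lets us replace the induction by a sum of revealed-preference inequalities. The table lists the resulting bounds; ``anon.'' and ``nonanon.'' refer to anonymous and nonanonymous prices.

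\begin{center}\footnotesize
\begin{tabular}{|l|l|l|l|}
\hline
\multicolumn{4}{|c|}{Summary of Pseudo-dimension Bounds}\\ \hline
Class & Valuations & \citet{MR} & This paper\\ \hline
$(a,b)$-factorable over $Q$ & & Equation \eqref{eq:MR} & $6(a\log(2|Q|)+b)$\\ \hline
Grand bundle pricing, anon. & General & $O(1)$ & $O(1)$\\
Grand bundle pricing, nonanon. & General & $O(n\log n)$ & $O(n)$\\ \hline
Item pricing, anon. & General & $O(k^2)$; see Remark~\ref{rem:anon} & $O(k^2+k\log n)$\\
Item pricing, nonanon. & General & $O(nk^2\log n)$ & $\Theta(nk\log k)$\\ \hline
Item prices or reserves, anon. & Additive & $O(k\log k)$ & $O(k\log k)$\\
Item prices or reserves, nonanon. & Additive & $O(nk\log(nk))$ & $O(nk\log k)$\\ \hline
\end{tabular}
\end{center}

\subsection{Related Work}\label{sec:rw}

The original proof of \eqref{eq:MR} counts labelings with the compression scheme of \citet{DS}, as do \citet{HMRRV}, and then applies the Sauer--Shelah lemma \citep{VC,Sauer,Shelah}. Later work counts labelings without compression. \citet{BSV} count the cells of hyperplane arrangements in parameter space, for mechanisms whose revenue is piecewise linear. \citet{BDDKSV} handle general piecewise structure by applying the Sauer--Shelah lemma twice. The simplest earlier route to \eqref{eq:MR} that we know adapts these two papers: bound the number of cells cut out by all comparisons between labels, apply Sauer--Shelah in each cell, and solve for $m$. \citet{Syrgkanis} analyzes empirical revenue maximization by a different method, which does not bound pseudo-dimension.

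The individual steps of our induction are classical. Deleting a bit is the step in the usual proof of the Sauer--Shelah lemma, and summing over pairs of letters comes from \citet{Natarajan}. Passing to a hyperplane on which two labels tie is the step in Schl\"afli's region count, as presented by \citet{Cover}. The exponential form of the hypothesis is suggested by the Chernoff estimate for binomial sums. Our contribution is to carry out these steps in one recursion, which makes the two counting theorems and the final inversion unnecessary. The term $(a+b)\ln(a+b)$ can also be removed from the earlier proofs by estimating binomial sums more carefully; in our proof it never appears.

The argument of Section~\ref{sec:auctions} is the one \citet{Chow} used to show that a threshold function is determined by the number and the sum of its positive points. The corresponding fact about aggregate demand is familiar in economics; see \citet{BK}. Integrality has been used in a related way to count the solutions of parametric optimization problems \citep{PS}. We have not seen it applied to learning item pricings, where the geometric counts of \citet{BBHM} and \citet{BSV} lead to bounds quadratic in $k$ for general valuations.

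\section{Preliminaries}\label{sec:prelims}

\paragraph{Mechanism Design Preliminaries}
There are $k$ items and $n$ buyers. Buyer $i$ has a monotone valuation $v_i$ on bundles, with $v_i(\emptyset)=0$, and maximizes value minus payment. The valuation is \emph{additive} if $v_i(B)=\sum_{j\in B}v_i(\{j\})$, and \emph{subadditive} if $v_i(B\cup B')\le v_i(B)+v_i(B')$.

In an \emph{item pricing}, the buyers arrive in the order $1,\dots,n$. Buyer $i$ takes her favorite bundle $B$ of unsold items and pays $\sum_{j\in B}p_{ij}$. A \emph{grand bundle pricing} treats the set of all items as a single item. A \emph{second-price item auction with reserves}, for additive buyers, sells item $j$ to its highest bidder $i$ if her bid is at least $p_{ij}$, and otherwise leaves it unsold. She pays the larger of $p_{ij}$ and the second-highest bid. Prices or reserves are \emph{anonymous} if they do not depend on $i$.

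We allow ties. A buyer breaks them by an ordering of the bundles, which may depend on her valuation but not on the prices. An additive buyer accepts a price equal to her value, and equal bids are ranked by index.

\paragraph{Learning Theory Preliminaries}
We write $\log$ for $\log_2$. A set of words \emph{shatters} a set $T$ of binary positions if all $2^{|T|}$ combinations of bits occur in those positions. Given points $x_1,\dots,x_m\in\X$ and \emph{targets} $r_1,\dots,r_m\in\R$, the \emph{pattern} of $f:\X\to\R$ is the word
\[
\bigl(\I[f(x_1)\ge r_1],\dots,\I[f(x_m)\ge r_m]\bigr).
\]
The \emph{pseudo-dimension} $\pd(\F)$ is the supremum of the $m$ for which $\F$ has all $2^m$ patterns on some points and targets.

For functions with values in $[0,H]$, a sample of size $O((H/\epsilon)^2(\pd(\F)\ln(H/\epsilon)+\ln(1/\delta)))$ estimates all their expectations to within $\epsilon$, with probability $1-\delta$ \citep{AB}. This converts our bounds to sample complexity bounds, and is not used in any proof.

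\section{Bounding Pseudo-dimension Via a Single Induction}\label{sec:main}

We begin with the hypothesis of the theorem. Throughout, $Q$ is finite and nonempty, and $a,b\ge0$ are integers.

\begin{definition}[$(a,b)$-factorable class, after \citealp{MR}]\label{def:factor}
A class $\F$ of functions $\X\to\R$ is \emph{$(a,b)$-factorable over $Q$} if each $f\in\F$ can be given a labeling $f_1:\X\to Q$ so that the following hold.
\begin{itemize}
\item[(1)] There are a map $\psi:\X\times Q\to\R^a$ and vectors $w^f\in\R^a$ such that, for all $f$ and $x$, the label $f_1(x)$ is the unique maximizer of $y\mapsto\ip{w^f}{\psi(x,y)}$.
\item[(2)] For every finite $S\subseteq\X$ and every $\lambda:S\to Q$, the class $\{f|_S : f\in\F,\ f_1|_S=\lambda\}$ has pseudo-dimension at most $b$.
\end{itemize}
\end{definition}

The original definition also names a second factor $f_2$, with $f(x)=f_2(f_1(x),x)$, which we do not need. Condition (2) asks for a bound only on the sample $S$ itself. Every class that is factorable in the original sense therefore satisfies Definition~\ref{def:factor}.

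The next example shows how large the pseudo-dimension can be. Placing the labels on a circle is a device from the lower bounds of \citet{DS}.

\begin{example}\label{ex:tight}
Let $a,|Q|\ge2$, $c=\lfloor a/2\rfloor$ and $h=\lfloor\log|Q|\rfloor$. Choose distinct unit vectors $e_y\in\R^2$ for $y\in Q$, and regard $\{0,1\}^h$ as a subset of $Q$. Each choice of $y_1,\dots,y_c\in\{0,1\}^h$ defines a function on $[c]\times[h]$, whose label at $(j,t)$ is $y_j$ and whose value is the $t$th bit of $y_j$. For condition (1), take $w^f=(e_{y_1},\dots,e_{y_c})$, and let $\psi((j,t),y)$ be $e_y$ in the $j$th pair of coordinates and zero elsewhere. Now add $b$ points that are labeled like $(1,1)$, and allow all $0/1$ values on them. A label determines the value except at these $b$ points, so (2) holds. The class contains every $0/1$ function on its domain, so its pseudo-dimension is $\lfloor a/2\rfloor\lfloor\log|Q|\rfloor+b$.
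\end{example}

The main theorem matches this example up to a constant factor, and implies \eqref{eq:MR}.

\begin{theorem}\label{thm:main}
Let $\F$ be $(a,b)$-factorable over $Q$, and let $q=|Q|$. On any $m$ points with any targets, $\F$ has at most $(2q^2)^a\,4^b\,(25/16)^m$ patterns. Consequently,
\[
\pd(\F)\le 6\bigl(a\log(2q)+b\bigr).
\]
\end{theorem}

The idea is that deleting the last letter loses information only at prefixes that can be continued in two ways. These prefixes form a simpler set: a fork between two labels lowers $a$, and a fork between two bits lowers $b$.

\begin{proof}
Fix the points $x_1,\dots,x_m$ and the targets. Record each $f\in\F$ as a word of length $2m$, consisting of its labels $f_1(x_1),\dots,f_1(x_m)$ followed by the bits of its pattern. Below, a \emph{word} is a prefix of such a record. A vector $w$ \emph{explains} a word if each label $y_t$ in the word is the unique maximizer of $y\mapsto\ip{w}{\psi(x_t,y)}$. This is a system of strict linear inequalities in $w$, so the explanations of a word form a convex set.

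For integers $\alpha,\beta\ge0$, say that a set $W$ of words of length $\ell$ has \emph{type $(\alpha,\beta)$} if
\begin{itemize}
\item[(i)] some linear subspace $L$ of dimension at most $\alpha$ contains an explanation of each word of $W$, and
\item[(ii)] no subset of $W$ whose words all have the same labels shatters $\beta+1$ bit positions.
\end{itemize}
The set of all records has type $(a,b)$ by Definition~\ref{def:factor}. We prove by induction on $\ell$ that every $W$ of type $(\alpha,\beta)$ satisfies
\begin{equation}\label{eq:claim}
|W|\le(2q^2)^\alpha\,4^\beta\,(5/4)^\ell .
\end{equation}

This is clear for $\ell=0$. For $\ell\ge1$, let $W'$ be the set obtained from $W$ by deleting last letters. For distinct letters $u,v$, let $W_{uv}\subseteq W'$ be the set of words $s$ with $su,sv\in W$. A word of $W'$ with $e$ continuations in $W$ lies in $\binom e2\ge e-1$ of these sets, so
\[
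|W|\le|W'|+\sum_{\{u,v\}}|W_{uv}|.
\]
Put $M=(2q^2)^\alpha4^\beta(5/4)^{\ell-1}$. The set $W'$ has type $(\alpha,\beta)$, so $|W'|\le M$. It remains to show that the sum is at most $M/4$, and we need only consider nonempty sets $W_{uv}$.

\smallskip
\emph{The last letter is a bit.} The only term is $|W_{01}|$. If words of $W_{01}$ with the same labels shatter a set $T$ of bit positions, then their continuations in $W$ shatter $T\cup\{\ell\}$. Hence $\beta\ge1$ and $W_{01}$ has type $(\alpha,\beta-1)$. By induction, $|W_{01}|\le M/4$.

\smallskip
\emph{The last letter is a label.} Let $g(w)=\ip{w}{\psi(x_\ell,u)-\psi(x_\ell,v)}$. For $s\in W_{uv}$, take explanations of $su$ and of $sv$ in $L$. The function $g$ is positive at the first and negative at the second. It therefore vanishes at a point between them, and this point explains $s$ by convexity. Thus $L\cap\ker g$ is a proper subspace of $L$ containing an explanation of each word of $W_{uv}$. Hence $\alpha\ge1$ and $W_{uv}$ has type $(\alpha-1,\beta)$. By induction, the sum is at most $\binom q2M/(2q^2)\le M/4$.

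\smallskip
This proves \eqref{eq:claim}. There are no more patterns than records, so the case $\ell=2m$ gives the first assertion. If all $2^m$ patterns occur, then $(32/25)^m\le(2q^2)^a4^b$. Since $(32/25)^3>2$, we get $m\le3a+6a\log q+6b$.
\end{proof}

\section{Direct Bounds for Learning Simple Auctions}\label{sec:auctions}

Morgenstern and Roughgarden apply their theorem to auctions through a reduction from many buyers to one. We obtain the auction bounds from one elementary lemma instead.

A \emph{menu} is a finite, nonempty, ordered list of options $(c,z)\in\R\times\R^d$. At prices $p\in\R^d$, the menu \emph{selects} the first option that maximizes $c-\ip pz$. For example, a buyer facing item prices is a menu with one option $(v(B),\mathbf 1_B)$ for each available bundle $B$.

\begin{lemma}[Chow's argument, for menus]\label{lem:sum}
Fix finitely many menus. If the selected vectors $z$ have the same sum at $p$ as at $p'$, then every menu selects the same option at $p$ as at $p'$.
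\end{lemma}

\begin{proof}
Let menu $t$ select $(c_t,z_t)$ at $p$ and $(c'_t,z'_t)$ at $p'$. Then
\[
c_t-\ip p{z_t}\ge c'_t-\ip p{z'_t}
\qquad\text{and}\qquad
c'_t-\ip{p'}{z'_t}\ge c_t-\ip{p'}{z_t}.
\]
Add all of these inequalities. Since $\sum_tz_t=\sum_tz'_t$, the two sides of the total are equal, so every inequality is an equality. In each menu, both options are therefore maximizers at both price vectors. Neither can precede the other, so they coincide.
\end{proof}

Fix $m$ valuation profiles and targets $r_1,\dots,r_m$. For each auction of Section~\ref{sec:prelims}, with price or reserve vector $p$, the revenue on profile $t$ has the form $c_t+\ip p{z_t}$. Here the $0/1$ vector $z_t$ marks the prices that are paid, and $c_t$ is the total paid in second-highest bids, which is zero for posted prices. Call the list $(c_t,z_t)_{t\in[m]}$ the \emph{outcome} of the auction.

The \emph{sales count} of a set $T\subseteq[m]$ is $\sum_{t\in T}z_t$. Let $\nu$ be the number of prices per item, so that $\nu=1$ for anonymous prices and $\nu=n$ otherwise. A sales count is a $\nu\times k$ table of nonnegative integers in which each column sums to at most $m$. The number of such tables is
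\[
N=\binom{m+\nu}{\nu}^k\le\bigl(e(1+m/\nu)\bigr)^{\nu k}.
\]
If $2^m\le N^3$, then $m/\nu\le3k\log(e(1+m/\nu))$. Hence
\begin{equation}\label{eq:solve}
2^m\le N^3\quad\Longrightarrow\quad m=O(\nu k\log(2k)).
\end{equation}

\begin{lemma}\label{lem:patterns}
Within each of these auction classes, the auctions with a given outcome have at most $N$ patterns.
\end{lemma}

\begin{proof}
For each $t$, form the menu with first option $(c_t-r_t,-z_t)$ and second option $(0,0)$. It selects the first option exactly when the revenue on profile $t$ is at least $r_t$. By Lemma~\ref{lem:sum}, the sales count of the set of profiles that meet their targets determines that set.
\end{proof}

It remains to count outcomes. We start with posted prices, for arbitrary valuations.

\begin{corollary}\label{cor:items}
Nonanonymous item pricings have pseudo-dimension $O(nk\log(2k))$. Anonymous item pricings satisfy this bound and also the bound $O(k^2+k\log n)$.
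\end{corollary}

\begin{proof}
Suppose two nonanonymous pricings give the whole sample the same sales count. We show by induction on $i$ that buyer $i$ makes the same purchases under both. If this holds for all earlier buyers, then buyer $i$ has the same $m$ menus under both pricings. The sum of her selected vectors is row $i$ of the sales count, so Lemma~\ref{lem:sum} applies. Thus there are at most $N$ outcomes, and at most $N^2$ patterns by Lemma~\ref{lem:patterns}. Now use \eqref{eq:solve}.

Anonymous pricings form a subclass, so the same bound holds for them. For the second bound, form one menu for each profile, each buyer and each possible set of unsold items. The selections from these $mn2^k$ menus determine the outcome. By Lemma~\ref{lem:sum}, they are in turn determined by their sum, which lies in $\{0,\dots,mn2^k\}^k$. If all patterns occur, Lemma~\ref{lem:patterns} gives $2^m\le(mn2^k+1)^k(m+1)^k$. Then $m\le k^2+k\log n+2k\log(m+1)$, and so $m=O(k^2+k\log n)$.
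\end{proof}

\begin{corollary}\label{cor:reserves}
For additive buyers, item pricings and second-price item auctions with reserves have pseudo-dimension $O(k\log(2k))$ if anonymous, and $O(nk\log(2k))$ otherwise.
\end{corollary}

\begin{proof}
Nonanonymous item pricings are covered by Corollary~\ref{cor:items}. An anonymous pricing sells item $j$ exactly when $p_j\le\max_iv_i(\{j\})$. The set of profiles on which this happens shrinks as $p_j$ grows, so it is determined by its size. There are therefore at most $N$ outcomes.

In a second-price auction, the highest bidder for each item on each profile does not depend on the reserves. Neither, then, does the choice of which reserve applies. Among the profiles where a given reserve applies, consider those where it is at most the highest bid, and those where it is at most the second-highest bid. As before, each of these two sets is determined by its size. Over all reserves, these sets determine the outcome,\footnote{When the reserve equals the second-highest bid, we count the payment in $c_t$.} and their sizes form two $\nu\times k$ tables with column sums at most $m$. There are therefore at most $N^2$ outcomes. In both cases, Lemma~\ref{lem:patterns} and \eqref{eq:solve} finish the proof.
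\end{proof}

\begin{corollary}\label{cor:bundle}
For arbitrary valuations, grand bundle pricings have pseudo-dimension $O(1)$ if anonymous, and $O(n)$ otherwise.
\end{corollary}

\begin{proof}
The nonanonymous case is Corollary~\ref{cor:items} with one item. With an anonymous price, the set of profiles on which the bundle sells shrinks as the price grows. There are thus at most $m+1$ outcomes, and at most $(m+1)^2$ patterns.
\end{proof}

The number of patterns of a union of two classes is at most the sum of their numbers of patterns. So the bounds for item pricings also hold when the seller may choose between item and grand bundle pricing.

We close with two lower bounds, proved in Appendix~\ref{sec:omitted}. The first answers Open Problem~2 of \citet{MR}, which asks whether the pseudo-dimension of item pricings for general or subadditive valuations is $O(nk)$.

\begin{theorem}\label{thm:lower}
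\leavevmode
\begin{itemize}
\item[(a)] For all $n$ and all sufficiently large $k$, nonanonymous item pricings have pseudo-dimension $\Omega(nk\log k)$, even for subadditive valuations.
\item[(b)] For general valuations, anonymous item pricings have pseudo-dimension at least $\lfloor k/2\rfloor\lfloor\log n\rfloor$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:anon}
Corollary~4.4 of \citet{MR} states the bound $O(k^2)$ for anonymous item pricings, with no dependence on $n$. Part (b) shows that this cannot hold for all $n$. Corollary~\ref{cor:items} gives $O(k^2)$ when $\log n=O(k)$, and is tight when $k\ge2$ and $\log n\ge k$. The correction does not affect their main theorem. A logarithmic dependence on the number of bidders was also found by \citet{SSPS}, for a single uniform price in a different model.
\end{remark}

\appendix

\section{Open Problems}\label{sec:open}

\begin{enumerate}
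\item For general valuations, the pseudo-dimension of anonymous item pricings lies between $\Omega(k\log(nk))$ and $O(\min\{nk\log k,\ k^2+k\log n\})$. What is its order when $n$ is polynomial in $k$?
\item The valuations used for Theorem~\ref{thm:lower}(a) are subadditive. Is the factor $\log k$ also needed for gross substitutes valuations?
\end{enumerate}

\section{Omitted Proofs}\label{sec:omitted}

In both constructions, values, prices and targets can be scaled together to lie in any range $[0,H]$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
First let $n=1$, and let $s=2^h\ge2$ be the largest power of two below $k$. Name $s$ of the items by the vectors in $\{0,1\}^h$, and call one further item the \emph{flag}. Any other items have no value and have price $1$. Consider the $s!$ pricings in which the named items have prices $1,\dots,s$ in some order and the flag has price $s^2$.

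For a set $A$ of named items, let $\sigma(A)\in\{0,1\}^h$ be their sum modulo $2$. For $j\in[s]$ and $t\in[h]$, define the value of a bundle $B$ whose set of named items is $A$ by
\[
v_{jt}(B)=(s+1)\min\{|A|,j\}+\bigl(s^2+\tfrac12\bigr)\chi_{jt}(B).
\]
Here $\chi_{jt}(B)=1$ if $B$ contains the flag and either $|A|>j$, or $|A|=j$ and $\sigma(A)_t=1$. Otherwise $\chi_{jt}(B)=0$. These valuations are monotone.

Without the flag, the buyer's utility is an integer, and its unique maximizer is the set $A_j$ of the $j$ cheapest named items. Adding the flag to a bundle changes her utility by either $+\frac12$ or $-s^2$. She therefore buys $A_j$, and adds the flag exactly when $\sigma(A_j)_t=1$. The named items cost less than $s^2$ in total, so her payment meets the target $s^2$ exactly when $\sigma(A_j)_t=1$. Now add the constant $\max_Bv_{jt}(B)$ to the value of every nonempty bundle. This makes the valuation subadditive, and does not change her choice, which was already nonempty.

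The pattern on these $sh$ valuations gives $\sigma(A_1),\dots,\sigma(A_s)$. Successive differences then give the order of the prices, so there are $s!$ distinct patterns. Let $b$ be the pseudo-dimension of these pricings on these valuations. The class is $(0,b)$-factorable over a single label, so Theorem~\ref{thm:main} gives $s!\le4^b(25/16)^{sh}$. Since $\log s!\ge sh-s\log e$ and $\log(25/16)<2/3$, we obtain
\[
2b\ge sh/3-s\log e=\Omega(k\log k).
\]

For $n$ buyers, take $b$ of these valuations, with targets, on which all $2^b$ patterns occur. Form $nb$ profiles by giving one of the valuations to one buyer and the zero valuation to the others. All prices are positive, so the other buyers purchase nothing. The prices of different buyers can be chosen independently, so all $2^{nb}$ patterns occur.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Choose $\lfloor k/2\rfloor$ disjoint ordered pairs of items, and let $h=\lfloor\log n\rfloor$. We define a profile for each pair $j$ and each $t\in[h]$. If the $t$th lowest bit of $i-1$ is $0$, buyer $i$ has value $i$ for every bundle containing the first item of pair $j$. If the bit is $1$, she has value $i+n$ for every bundle containing both items of the pair. All her other values are zero. Every profile has target $n$.

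For each pair $j$, choose any $i_j\in[2^h]$. Price the first item of the pair at $i_j-\frac12$ and the second at $n$, and price any unpaired item at $1$. On profile $(j,t)$, the smallest bundle that buyer $i$ values gives her utility $i-i_j+\frac12$. So buyer $i_j$ is the first to make a purchase. She takes the first item of the pair, and no later buyer wants what remains. The revenue is at least $n$ exactly when she also takes the second item, that is, when the $t$th lowest bit of $i_j-1$ is $1$. As the numbers $i_j$ vary, all patterns on the $\lfloor k/2\rfloor h$ profiles occur.
\end{proof}

\end{document}
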